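# Proportional Stratification Does Not Increase the Risk of Round-by-Round Threshold Audits with Risk Limit at Most 1/8

Claude

*Autonomous unpublished manuscript*

## Abstract

The Minerva and Athena audits of Zagórski, McClearn, Morin, McBurnett and Vora compare the winner's count after each round with a table of thresholds. Their risk is computed for independent uniform draws. Drawing in rounds also allows every county to sample its own share of the ballots. The null hypothesis then contains every way of spreading a wrong outcome over the counties.

We prove that the tables need no correction for proportional stratification. Assume that round sizes and sampling designs are fixed in advance, that rounds are drawn independently, and that the table has risk at most $1/8$ under uniform sampling. Then stratification cannot increase the risk, for any number of rounds and strata. The result covers sampling without replacement within a round. It also covers contests with several candidates and invalid votes, when ballots for neither candidate of a pair count as half a vote. It extends the comparison theorems of Hoeffding (1956) and Gleser (1975) from one binomial tail to the crossing of a boundary.

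For two candidates, sampling with replacement and sufficiently large rounds, we also give a stratified version of Minerva whose table is computed from one least favorable election. For fixed strata, correct reported shares and a margin tending to zero, it reduces Minerva's first round by the ratio of within-stratum variance to total variance. Under proportional allocation this is asymptotically optimal for the risk spent in that round.

## 1 Introduction

A ballot polling audit draws random ballots until they confirm the announced outcome or a full hand count is ordered. BRAVO [1] was designed to make a decision after every draw. Zagórski et al. [2] showed that an audit designed for rounds can do much better: their audits roughly halve the first round of end-of-round BRAVO.

Rounds also give a choice of sampling design. A round of ten thousand ballots can be divided among counties in proportion to their sizes. Each county then knows its workload in advance and can draw its own sample, and the total is less variable. We ask whether the efficient round-by-round audits remain risk-limiting when this is done.

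### 1.1 Problem

The risk calculation in [2] uses the exact distribution of the sample in a tied election. Under stratification that distribution depends on the unknown vote share of every stratum.

For a single round, Hoeffding's theorem [3] shows that the worst case is a tie in every stratum. That theorem cannot be applied one round at a time. After a near miss, a less variable second round can make a false confirmation more likely (Section 3).

### 1.2 Contributions

All results assume a risk limit $\alpha\le 1/8$, independent rounds, and round sizes and designs chosen before the audit. The risk limits commonly used, up to 10%, are covered.

1. **A sequential comparison theorem (Theorem 1).** Suppose the draws are independent and their success probabilities average at most $1/2$ in each round. Then the risk of a table is at most its risk for fair coins. The table may have any shape.

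2. **Existing tables remain valid (Theorem 2).** The same bound holds for a broad class of equal-probability designs, including proportional stratification. It holds for every assertion that scores ballots $0$, $\frac12$ or $1$, with each round's total rounded down.

3. **An audit that gains from stratification (Theorems 3 and 4).** For two candidates and sufficiently large rounds drawn with replacement, Stratified Minerva is risk-limiting. In the limit of small margins and correct reported shares, its first round collects the whole variance reduction.

The main tool is a shape inequality. If $u(x)$ is the probability that a walk with independent Bernoulli steps, started at $x$, crosses a given boundary, then $1-\sqrt{u(x)}$ is log-concave.

We do not treat disproportionate allocation, or designs that exclude ballots drawn in earlier rounds.

### 1.3 Organization

Section 2 gives the model and earlier work. Section 3 illustrates the difficulty, and Section 4 explains the idea that resolves it. Section 5 defines the audits and Section 6 states their properties. Section 7 concludes, and the Appendix contains the proofs.

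## 2 The Model

### 2.1 Audits and sampling designs

Fix cumulative round sizes $0=n_0<n_1<n_2<\cdots$ and put $\Delta_j=n_j-n_{j-1}$. The schedule may be finite or infinite. In a two-candidate contest, $K_j$ is the number of ballots for the announced winner among the first $n_j$ draws. An audit is *risk-limiting with limit $\alpha$* if it confirms any wrong outcome with probability at most $\alpha$.

**Definition 1 (Threshold audit).** A *table* is a sequence of integers $(k_j)$. It is *crossed* if $K_j\ge k_j$ for some $j$, and a *threshold audit* confirms the outcome when this happens. The *nominal risk* $R_0$ is the probability of crossing when the draws are independent fair coins.

With a pre-determined schedule, Minerva and Athena are threshold audits with $R_0\le\alpha$ [2, Theorems 1–4]. So is end-of-round BRAVO.

**Definition 2 (Admissible design).** A *design* for a round of size $\Delta$ is a random list $I_1,\dots,I_\Delta$ from the $N$ ballots, with repetitions allowed. It is *admissible* if it is

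- *self-weighting*: each ballot appears $\Delta/N$ times in expectation; and
- *stable*: the polynomial $G(z_1,\dots,z_N)=E\prod_i z_{I_i}$ is nonzero whenever all $z_b$ have positive real part.

Independent draws from arbitrary distributions are stable, because $G$ is a product of linear forms with nonnegative coefficients. Simple random sampling without replacement is stable, because elementary symmetric polynomials are [4]. Independent unions of stable designs are stable, because their polynomials multiply. The following designs are therefore admissible.

- **Proportional stratification.** A stratum holding a fraction $w_h$ of the ballots draws $w_h\Delta$ of them, with or without replacement.
- **One draw per slice.** Represent the ballots, in any order, by consecutive unit intervals. Cut $[0,N]$ into $\Delta$ equal slices, and draw one uniform point independently from each. This works even when the numbers $w_h\Delta$ are not integers.

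Every fixed-size strongly Rayleigh design [5] with equal inclusion probabilities is also admissible.

### 2.2 Related Work

Hoeffding [3] proved that, among sums of $n$ independent Bernoulli variables with a given mean, the binomial has the largest upper tail at thresholds at least one above the mean. Gleser [6] proved monotonicity under majorization for thresholds somewhat further out. We use their device of changing two success probabilities at a time. We know of no earlier version of either theorem for a general sequence of thresholds.

Exact stratified tests have usually maximized a p-value over the possible stratum tallies. Examples are Wendell and Schmee [7], SUITE [8], and the supermartingale methods of Spertus, Sridhar and Stark [9, 10]. The last two lines of work handle settings that we do not, such as mixtures of polling and comparison strata.

End-of-round BRAVO is an easy special case of our question. Under proportional sampling with replacement, its likelihood ratio remains a supermartingale at the ends of rounds, by the inequality of arithmetic and geometric means. This argument does not reach Minerva's lower thresholds. Providence [11] permits adaptive round sizes, and its risk proof also assumes uniform draws.

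Our shape inequality is motivated by Ehrhard's inequality for Gaussian measure [12]. Ishige, Salani and Takatsu [13] study other strengthenings of log-concavity that the heat equation preserves. The treatment of half votes uses the classical Hermite–Biehler argument, which Ghosh, Liggett and Pemantle [14] applied to halving a sum of Bernoulli variables. Confining nuisance parameters to a set that is checked from the data is in the spirit of Berger and Boos [15].

## 3 The Problem

**Example 1 (A near miss).** Take $(n_1,n_2)=(8,12)$ and $(k_1,k_2)=(8,9)$. The nominal risk is $300/4096\approx0.073$.

Consider a tie between two counties of equal size, one voting entirely for each candidate. Draw the first round uniformly with replacement, and suppose $K_1=7$. A uniform second round crosses the table with probability $11/16$. A stratified second round contains exactly two winner ballots, so it crosses with certainty.

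Stratification has therefore increased the conditional risk. If the second round is always stratified, the total risk nevertheless falls to $144/4096$, because first rounds with $K_1\le6$ can no longer lead to a crossing. If it is stratified only when $K_1=7$, the total risk rises to $340/4096$. So the design cannot be chosen freely after seeing the sample.

**Example 2 (Large nominal risk).** Take one round with $n_1=3$ and $k_1=2$, so that $R_0=1/2$. Let three equal strata have winner shares $3/4$, $3/4$ and $0$. The election is tied, but one draw from each stratum crosses the table with probability $9/16$. Some restriction on $R_0$ is necessary.

## 4 An Introduction to the Comparison

Consider independent draws, and single out two in the same round with success probabilities $a\le b$. Let $F(y)$ be the probability of crossing when these two contribute $y$ votes. The overall crossing probability is

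$$
F(0)+(a+b)\bigl(F(1)-F(0)\bigr)+ab\,\bigl(F(0)-2F(1)+F(2)\bigr). \tag{1}
$$

Moving $a$ and $b$ apart while keeping their sum fixed decreases $ab$. Such a move cannot increase the risk if $F$ is convex at $1$.

A Gaussian walk suggests why this should hold at small risk. The paths that avoid a boundary form a convex set. By Ehrhard's inequality, the normal quantile of the crossing probability is a convex function of any shift. The crossing probability itself is then convex wherever it is below $1/2$.

For Bernoulli steps we need a transformation that tolerates both the lattice and arbitrarily skewed coins. We use

$$
u\longmapsto-\log\bigl(1-\sqrt u\bigr)
$$

in place of the normal quantile. Convexity on this scale survives every Bernoulli step and every threshold, and it implies ordinary convexity wherever $u\le1/4$.

## 5 The Stratified Audits

### 5.1 The pooled audit

An *assertion* gives each ballot a score in $\{0,\frac12,1\}$ and claims that the average score exceeds $1/2$. We are given finitely many assertions that together imply the announced outcome.

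For plurality there is one assertion for each announced winner and loser. Their ballots score $1$ and $0$ respectively, and all other ballots score $\frac12$. The standard assertions for approval and instant-runoff elections also have this form [16].

**Definition 3 (Pooled audit).** Fix a table for each assertion and an admissible design for each round. Draw the rounds independently. For a given assertion, let $D_j$ be the total score in round $j$, rounded down, and let $K_j=D_1+\dots+D_j$. Confirm the outcome once every assertion has crossed its table.

With two candidates and no invalid votes, this is the usual threshold audit applied to the pooled sample.

### 5.2 The Stratified Minerva audit

Consider two candidates, no invalid votes, and $H$ strata with weights $w_h$. In round $j$, stratum $h$ makes $w_h\Delta_j$ independent uniform draws; these numbers are assumed to be integers. Let $r_h\in(0,1)$ be the reported winner shares, with $\sum_h w_hr_h>1/2$. Write $\Pr_\theta$ for probability when the true shares are $\theta=(\theta_h)$.

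Choose intervals $[r_h^-,r_h^+]$ with $0<r_h^-<r_h<r_h^+<1$ and $\sum_h w_hr_h^-\le1/2$. Define

$$
\pi_h=\min\{r_h^+,\max\{r_h^-,c\}\},\qquad\text{with $c$ chosen so that }\sum_h w_h\pi_h=\tfrac12 . \tag{2}
$$

Such a $c$ exists by continuity. The vector $\pi$ is the most homogeneous tie that the intervals allow.

**Definition 4 (Stratified Minerva).** Recursively, let $E_j$ be the event that $K_i<k_i$ for all $i<j$, and let $k_j$ be the least nonnegative integer $k$ with

$$
\Pr\nolimits_\pi[E_j,\ K_j\ge k]\le\alpha\,\Pr\nolimits_r[E_j,\ K_j\ge k]. \tag{3}
$$

The *main test* passes when this table is crossed.

There is also a *side test* for each stratum $h$ and each endpoint $e\in\{r_h^-,r_h^+\}$. If $y$ of the $m$ ballots drawn so far from stratum $h$ are for the winner, the test passes at the end of a round when

$$
\Bigl(\frac{r_h}{e}\Bigr)^{y}\Bigl(\frac{1-r_h}{1-e}\Bigr)^{m-y}\ge\frac1\alpha .
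$$

The audit confirms the outcome once every test has passed at least once.

Rule (3) is the tail-ratio rule of [2], with $\pi$ in place of the uniform tie. It is satisfied by $k=n_j+1$, so $k_j$ exists. The table is computed by the truncations and convolutions of [2], with one binomial factor for each stratum.

## 6 Risk-Limiting Properties of the Stratified Audits

### 6.1 An outline of the proofs

We first show that $1-\sqrt u$ stays log-concave as steps and thresholds are added, working backward from the last round (Lemma 2). This controls the rounds from the chosen pair of draws onward.

The earlier rounds remove some samples, and they are more likely to remove those with large counts (Lemma 3). We show that this removal preserves the convexity we need (Lemma 4). Hence the function $F$ in (1) is convex at $1$ whenever $F(1)\le1/4$ (Lemma 5).

Finally, we move the success probabilities apart one pair at a time. The risk never increases, so the condition for the next move continues to hold.

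### 6.2 Notation

Fix a table. An array $\mathbf p=(p_{ji})$ gives a success probability for each draw $i$ of each round $j$. Let $R(\mathbf p)$ be the crossing probability when the draws are independent.

A *spread* replaces two entries $a\le b$ of a vector by $a-\tau$ and $b+\tau$, where $\tau\ge0$. A vector *majorizes* another if, up to order, it is obtained from the other by finitely many spreads. This agrees with the usual definition [17]. In particular, every vector majorizes the constant vector with the same sum.

### 6.3 The comparison theorem

**Theorem 1.** Let $\mathbf p$ and $\mathbf p'$ be arrays with $R(\mathbf p')\le1/8$. Suppose that, in every round $j$, the vector $(p_{ji})_i$ majorizes $(p'_{ji})_i$ and at least one of the following holds:

- (a) the entries $p'_{ji}$ of that round have a common value, which is at least $1/2$;
- (b) $\sum_i p_{ji}(1-p_{ji})\ge26$.

Then $R(\mathbf p)\le R(\mathbf p')$.

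**Corollary 1.** If $R_0\le1/8$ and $\sum_i p_{ji}\le\Delta_j/2$ for every $j$, then $R(\mathbf p)\le R_0$.

### 6.4 The audits are risk-limiting

**Theorem 2.** In a pooled audit, let the table of a false assertion have nominal risk $R_0\le1/8$. Then it is crossed with probability at most $R_0$. In particular, a pooled audit that uses Minerva or Athena tables with risk limit $\alpha\le1/8$ is risk-limiting with limit $\alpha$.

The bound $R_0$ is attained for two candidates when every stratum is tied and is sampled with replacement.

**Theorem 3.** Stratified Minerva is risk-limiting with limit $\alpha$ if $\alpha\le1/8$ and every round satisfies

$$
\Delta_j\sum_h w_h\min\{r_h^-(1-r_h^-),\ r_h^+(1-r_h^+)\}\ge26. \tag{4}
$$

For example, if all the intervals lie in $[0.2,0.8]$, rounds of at least $163$ ballots suffice.

### 6.5 Efficiency

Fix $H$, the weights, $\alpha\le1/8$ and a target stopping probability $\rho\in(1/2,1)$. Consider a sequence of elections whose reported shares are correct and converge to $r^*\in(0,1)^H$. Suppose the margin $\mu=2\sum_h w_hr_h-1$ is positive and tends to zero. Shares are treated as real parameters. Put

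$$
v=\sum_h w_hr_h^*(1-r_h^*),\qquad t^*=4v\,(z_{\alpha\rho}+z_{1-\rho})^2,
$$

where $z_x$ is the upper $x$-quantile of the standard normal distribution.

**Theorem 4.** Suppose $n_1\mu^2\to t\in(0,\infty)$.

1. If $t>t^*$, then Stratified Minerva with $r_h^\pm=r_h\pm\sqrt\mu$ stops in the first round with probability at least $\rho-o(1)$.
2. If $t<t^*$, consider any audit that uses the same sampling design and has first-round risk at most $\alpha\rho$. The upper limit of its first-round stopping probability is less than $\rho$.

The quantity $\alpha\rho$ is the risk that the tail-ratio rule allots to a round with stopping probability $\rho$. Ordinary Minerva corresponds to $H=1$ and $v=1/4$, so stratification multiplies the asymptotic first-round size by $4v$. Two equal strata with shares near $1/4$ and $3/4$ give a saving of 25%.

The side tests make this audit sensitive to the reported shares. If a true share lies outside its interval, a hand count is likely even when the outcome is correct. The pooled audit has no side tests.

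## 7 Conclusion

For threshold audits with nominal risk at most $1/8$ and pre-determined, independent rounds, a uniformly sampled tie is the worst case over all admissible designs. Existing tables can therefore be used with proportional samples from any number of counties. For two candidates and large enough rounds, the same comparison identifies one least favorable stratified election, from which a more efficient table can be computed.

We have not determined the largest constant that can replace $1/8$ in Corollary 1; Example 2 rules out $1/2$. We also leave open stratified sampling without replacement across rounds.

## Appendix A. Proofs

### A.1 Preliminaries

Write $\nabla^2u(x)=u(x-1)-2u(x)+u(x+1)$. Let $\mathcal C$ be the class of nondecreasing functions $u:\mathbb Z\to[0,1]$ for which $s=1-\sqrt u$ satisfies

$$
s(x-1)\,s(x+1)\le s(x)^2\qquad\text{for all }x.
$$

We will use the identity

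$$
(1-\sigma)^2-2(1-q\sigma)^2+(1-q^2\sigma)^2=\sigma(1-q)^2\bigl[\sigma(1+q)^2-2\bigr]. \tag{5}
$$

**Lemma 1.** If $u\in\mathcal C$ and $u(x)\le1/4$, then $\nabla^2u(x)\ge0$.

*Proof.* We have $s(x)\ge1/2$. Put $\sigma=s(x-1)$ and $q=s(x)/\sigma\le1$. Then $s(x+1)\le q^2\sigma$, so $\nabla^2u(x)$ is at least the quantity in (5). That quantity is nonnegative, because $\sigma(1+q)^2\ge4q\sigma=4s(x)\ge2$. ∎

**Lemma 2.** The class $\mathcal C$ is closed under both of the following operations:

1. setting $u(x)=1$ for all $x\ge k$;
2. replacing $u(x)$ by $(1-p)u(x)+p\,u(x+1)$, where $0\le p\le1$.

*Proof.* The first operation multiplies $s$ by the indicator of $\{x<k\}$, which preserves the defining inequality.

For the second, monotonicity is clear and we may assume $0<p<1$. Fix $x$ and put $y_i=\sqrt{u(x-1+i)}$ for $i=0,1,2,3$. For $i=0,1,2$, put

$$
m_i=(1-p)y_i+p\,y_{i+1},\qquad M_i=\sqrt{(1-p)y_i^2+p\,y_{i+1}^2}.
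$$

We must show

$$
(1-M_0)(1-M_2)\le(1-M_1)^2. \tag{6}
$$

If $y_2=1$, then $M_2=1$ and (6) holds. Otherwise let $q=(1-y_2)/(1-y_1)\in(0,1]$ and $d=1-q$. Since $u\in\mathcal C$,

$$
y_1\le d+qy_0,\qquad y_2=d+qy_1,\qquad y_3\ge d+qy_2 .
$$

Decreasing $y_0$ or $y_3$ increases the left side of (6) and leaves the right side unchanged. We may therefore assume

$$
y_0=\max\{0,(y_1-d)/q\},\qquad y_3=d+qy_2 .
$$

If $d=0$, all four values are equal and (6) holds. Assume $d>0$.

For $i=0,1$ define $g_i=d+qM_i-M_{i+1}$, so that $1-M_{i+1}=q(1-M_i)+g_i$. Then

$$
q(1-M_0)+\frac{1-M_2}{q}=2(1-M_1)-g_0+\frac{g_1}{q}.
$$

By the inequality of arithmetic and geometric means, (6) follows from

$$
g_1\le q\,g_0. \tag{7}
$$

*Case 1: $y_1\ge d$.* Here $y_{i+1}=d+qy_i$ for $i=0,1,2$. Thus $M_{i+1}^2=d^2+2dq\,m_i+q^2M_i^2$ for $i=0,1$. Also $M_i^2-m_i^2=p(1-p)(y_{i+1}-y_i)^2$. It follows that

$$
g_i=\frac{2dq\,(M_i-m_i)}{d+qM_i+M_{i+1}}
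=\frac{2dq\,p(1-p)\,(y_{i+1}-y_i)^2}{(M_i+m_i)(d+qM_i+M_{i+1})}.
$$

The denominator is positive and nondecreasing in $i$, and $y_2-y_1=q(y_1-y_0)$. Hence $0\le g_1\le q^2g_0$, which gives (7).

*Case 2: $y_1<d$.* Here $y_0=0$. Put $\lambda=\sqrt p$ and $A=d+q\lambda y_1$, so that $g_0=A-M_1$. Since $M_2\ge m_2=d+qm_1$, we have $g_1\le q(M_1-m_1)$. It suffices to prove $A+m_1\ge2M_1$, and this follows from $Am_1\ge M_1^2$.

To prove the last inequality, note that

$$
A-y_1=(d-y_1)+q\lambda y_1\ge q\lambda d,\qquad y_2-A=q(1-\lambda)y_1,\qquad y_2\le2d .
$$

Therefore

$$
\begin{aligned}
Am_1-M_1^2&=(1-\lambda^2)\,y_1(A-y_1)-\lambda^2y_2(y_2-A)\\
&\ge q\lambda(1-\lambda)\,y_1\bigl[(1+\lambda)d-\lambda y_2\bigr]\ \ge\ 0 .\qquad ∎
\end{aligned}
$$

The next lemma is a special case of a theorem of Efron [18]. We include a direct proof.

**Lemma 3.** Let $S_1,\dots,S_n$ be the partial sums of independent Bernoulli variables. Let $E$ be the event that specified partial sums stay below specified thresholds. There is a nonincreasing function $\psi:\mathbb Z\to[0,1]$ with

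$$
\Pr[E,\ S_n=x]=\psi(x)\Pr[S_n=x]\qquad\text{for all }x.
$$

*Proof.* Start with $\psi\equiv1$ when there are no steps. Adding a step $B$ replaces $\psi(x)$ by

$$
(1-\theta(x))\,\psi(x)+\theta(x)\,\psi(x-1),
$$

where $\theta(x)$ is the probability that $B=1$ given that the new sum is $x$. For impossible $x$, take $\theta(x)=0$. The new value lies in $[\psi(x),\psi(x-1)]$, so the new function is nonincreasing. Imposing a threshold $k$ multiplies it by the indicator of $\{x<k\}$. ∎

### A.2 Convexity of the crossing probability

**Lemma 4.** Let $u\in\mathcal C$, and let $X$ be a finite sum of independent Bernoulli variables with $E\,u(X)\le1/4$. For every nonnegative nonincreasing function $\psi$,

$$
E\bigl[\psi(X)\,\nabla^2u(X)\bigr]\ge0 .
$$

*Proof.* On the support of $X$, the function $\psi$ is a nonnegative combination of indicators of sets $\{x\le c\}$. So it suffices to prove $E[\nabla^2u(X);X\le c]\ge0$ for every integer $c$. If $u(c)\le1/4$, every term is nonnegative by Lemma 1.

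Suppose instead that $u(c)>1/4$, so $s(c)<1/2$. Let $q=s(c+1)/s(c)$, with $q=0$ if $s(c)=0$. Continue $s$ geometrically beyond $c$:

$$
\tilde s(x)=\begin{cases}s(x),&x\le c,\\ s(c)\,q^{x-c},&x>c,\end{cases}
\qquad \tilde u=(1-\tilde s)^2 .
$$

Then $\tilde u\in\mathcal C$. Log-concavity gives $\tilde s\ge s$, so $\tilde u\le u$.

The functions $\tilde u$ and $u$ agree up to $c+1$, so $\nabla^2\tilde u(x)=\nabla^2u(x)$ for $x\le c$. For $x>c$, identity (5) with $\sigma=\tilde s(x-1)<1/2$ gives $\nabla^2\tilde u(x)\le0$.

By Lemma 2, the function $f(y)=E\,\tilde u(X+y)$ belongs to $\mathcal C$. It satisfies $f(0)\le E\,u(X)\le1/4$. Lemma 1 now gives

$$
0\le\nabla^2f(0)=E\,\nabla^2\tilde u(X)\le E\bigl[\nabla^2u(X);\,X\le c\bigr].\qquad ∎
$$

**Lemma 5.** Consider finitely many rounds of independent Bernoulli draws. Delete two draws from round $j$, add $y$ winner votes to that round, and let $F(y)$ be the crossing probability. If $F(1)\le1/4$, then $\nabla^2F(1)\ge0$.

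*Proof.* Let $X=K_{j-1}$, with $K_0=0$, and let $E$ be the event of no crossing before round $j$. For $i\ge j$, let $T_i$ be the sum of the remaining draws in rounds $j,\dots,i$. Define

$$
u(x)=\Pr[x+1+T_i\ge k_i\text{ for some }i\ge j].
$$

Working backward from the last round, $u$ is obtained from the zero function by the operations of Lemma 2. Hence $u\in\mathcal C$.

The quantity $E\,u(X)$ is the crossing probability for $y=1$ when the earlier thresholds are ignored. Thus $E\,u(X)\le F(1)\le1/4$. With $\psi$ from Lemma 3,

$$
F(y)=1-\Pr[E]+E\bigl[\psi(X)\,u(X+y-1)\bigr].
$$

So $\nabla^2F(1)=E[\psi(X)\nabla^2u(X)]$, which is nonnegative by Lemma 4. ∎

### A.3 Proof of the comparison theorem

**Lemma 6.** Let the vectors $x$ and $x'$ have equal sums. Suppose that $x'_i\ge c$ whenever $x_i>x'_i$, and $x'_i\le c$ whenever $x_i<x'_i$. Then $x$ is obtained from $x'$ by finitely many spreads, each of which increases an entry that is at least $c$.

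*Proof.* Choose one entry below its target and one above its target. The first is at least $c$ and the second is at most $c$. Move them by equal amounts until one reaches its target. This is a spread, it preserves the hypotheses, and it reduces the number of unfinished entries. ∎

*Proof of Theorem 1.* It suffices to treat the first $J$ rounds and then let $J\to\infty$. Reordering the draws within a round does not change $R$.

Transform $\mathbf p'$ into $\mathbf p$ by spreads within rounds. In rounds satisfying (a), use the spreads of Lemma 6, with $c$ the common value. We prove by induction that no spread increases $R$.

Consider a spread of entries $a\le b$ in round $j$. By induction, the crossing probability just before it satisfies $R\le1/8$. Let $F$ be the nondecreasing function of Lemma 5 for this pair of draws. We claim that $F(1)\le1/4$.

In case (a), the pair contributes at least one vote with probability at least $b\ge1/2$. Hence $F(1)\le2R\le1/4$.

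In case (b), let $D$ be the sum of the other draws of round $j$, and let $\sigma^2$ be its variance. Spreads cannot increase the variance of a round's total, and its final value is at least $26$. Deleting two draws removes at most $1/2$, so $\sigma^2\ge25.5>8\pi$. For $|\xi|\le\pi$,

$$
|E\,e^{i\xi D}|\le\exp\bigl(-2\sigma^2\sin^2(\xi/2)\bigr)\le\exp(-2\sigma^2\xi^2/\pi^2).
$$

Fourier inversion gives

$$
\max_x\Pr[D=x]\le\frac{\sqrt{\pi/8}}{\sigma}<\frac18 .
$$

A sum of independent Bernoulli variables is unimodal, so this maximum equals the total variation distance between $D$ and $D+1$. Therefore $F(1)\le F(0)+1/8\le R+1/8\le1/4$.

In both cases Lemma 5 gives $\nabla^2F(1)\ge0$. The spread leaves $F$ and $a+b$ unchanged and does not increase $ab$. By (1), it does not increase $R$. ∎

*Proof of Corollary 1.* The function $R$ is nondecreasing in each entry. Increase entries until every round has average exactly $1/2$. Then apply Theorem 1 with all $p'_{ji}=1/2$. ∎

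### A.4 Proofs of the risk-limiting properties

**Lemma 7.** Draw a stable design of size $\Delta$, and let $D$ be the total score of an assertion, rounded down. Then $D$ is distributed as a sum of $\Delta$ independent Bernoulli variables.

*Proof.* Let $e_b\in\{0,1,2\}$ be twice the score of ballot $b$. Put $T=\sum_i e_{I_i}$, so that $D=\lfloor T/2\rfloor$. Since $G$ is homogeneous of degree $\Delta$,

$$
E\,w^T=w^\Delta\,G\bigl(w^{e_1-1},\dots,w^{e_N-1}\bigr).
$$

If $\operatorname{Re}w>0$, then $w^{-1}$, $1$ and $w$ all have positive real part, so this expression is nonzero. Hence every root $\zeta$ of the real polynomial $f(w)=(1+w)E\,w^T$ has $\operatorname{Re}\zeta\le0$.

For $\operatorname{Re}w>0$, every root satisfies $|w+\bar\zeta|\le|w-\zeta|$, with strict inequality for $\zeta=-1$. The roots are closed under conjugation, so $|f(-w)|<|f(w)|$.

The coefficient of $w^{2d+1}$ in $f$ is $\Pr[T=2d]+\Pr[T=2d+1]=\Pr[D=d]$. Thus

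$$
2w\,E\,w^{2D}=f(w)-f(-w)\ne0\qquad(\operatorname{Re}w>0).
$$

It follows that all roots of the polynomial $E\,z^D$ lie in $(-\infty,0]$. This polynomial has degree at most $\Delta$ and equals $1$ at $z=1$. It therefore factors as $\prod_{i=1}^\Delta(1-p_i+p_iz)$ with $p_i\in[0,1]$. ∎

*Proof of Theorem 2.* A false assertion has average score at most $1/2$. The designs are self-weighting, so $E\,D_j\le\Delta_j/2$. By Lemma 7 and the independence of the rounds, $(K_j)$ has the law generated by an array $\mathbf p$ with $\sum_i p_{ji}\le\Delta_j/2$. Corollary 1 bounds the crossing probability by $R_0$.

If the outcome is wrong, some fixed assertion is false. The audit can confirm the outcome only if that assertion crosses its table. ∎

*Proof of Theorem 3.* Let $\theta$ be the true shares, with $\sum_h w_h\theta_h\le1/2$.

First suppose that $\theta_h<r_h^-$ or $\theta_h>r_h^+$ for some $h$, and let $e$ be the violated endpoint. Each draw from that stratum multiplies the corresponding side statistic by a factor with mean

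$$
\theta_h\frac{r_h}{e}+(1-\theta_h)\frac{1-r_h}{1-e}
=1+\frac{(\theta_h-e)(r_h-e)}{e(1-e)}\le1 .
$$

The statistic is a nonnegative supermartingale starting at $1$. By Ville's inequality, that side test passes with probability at most $\alpha$.

Now suppose that every $\theta_h$ lies in its interval. We bound the probability that the main test passes. Increasing shares can only increase this probability, and $\sum_h w_hr_h^+>1/2$. So we may increase $\theta$ within the intervals until $\sum_h w_h\theta_h=1/2$.

If $\theta_h>\pi_h$, then $\pi_h<r_h^+$, and (2) gives $\pi_h\ge c$. Similarly, $\theta_h<\pi_h$ implies $\pi_h\le c$. By Lemma 6, in each round the success probabilities under $\theta$ majorize those under $\pi$. Condition (4) and the concavity of $x(1-x)$ give condition (b) of Theorem 1.

The events $E_j\cap\{K_j\ge k_j\}$ are disjoint. Summing (3) over $j$, as in [2], shows that the crossing probability under $\pi$ is at most $\alpha\le1/8$. By Theorem 1, the crossing probability under $\theta$ is also at most $\alpha$. ∎

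### A.5 Proof of the efficiency property

*Proof of Theorem 4.* Let $\Phi$ be the standard normal distribution function. Along any sequence of share vectors converging to $r^*$, the count $K_1$ is asymptotically normal with variance $(1+o(1))n_1v$. Its mean is $n_1(1+\mu)/2$ under $r$ and $n_1/2$ under a tie. In standard deviations, the difference between these means tends to $\delta=\sqrt{t/(4v)}$.

(1) Here $\delta>z_{\alpha\rho}+z_{1-\rho}$. For small $\mu$ the intervals satisfy the requirements of Section 5.2, and $\pi\to r^*$. Take

$$
k=\bigl\lceil n_1(1+\mu)/2-z_{1-\rho}\sqrt{n_1v}\,\bigr\rceil .
$$

Then

$$
\Pr\nolimits_r[K_1\ge k]\to\rho,\qquad
\Pr\nolimits_\pi[K_1\ge k]\to1-\Phi(\delta-z_{1-\rho})<\alpha\rho .
$$

So $k$ eventually satisfies (3), and $k_1\le k$. The main test passes in the first round with probability at least $\rho-o(1)$.

The logarithm of each side statistic is a sum of $w_hn_1$ independent terms. Each term is $O(\sqrt\mu)$ in absolute value and has mean at least $2\mu$, by Pinsker's inequality. The sum has mean at least $2w_hn_1\mu\to\infty$ and variance $O(n_1\mu)$. By Chebyshev's inequality, all $2H$ side tests pass in the first round with probability tending to one.

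(2) Here $\delta<z_{\alpha\rho}+z_{1-\rho}$. Define a tie $\theta$ by

$$
\frac{\theta_h}{1-\theta_h}=e^{-\eta}\,\frac{r_h}{1-r_h},
$$

with $\eta>0$ chosen so that $\sum_h w_h\theta_h=1/2$. Then $\eta\to0$ and $\theta\to r^*$.

The likelihood ratio of $r$ to $\theta$, for the entire first-round sample, is a constant times $e^{\eta K_1}$. By the Neyman–Pearson lemma, the most powerful test of level $\alpha\rho$ is a possibly randomized upper-tail test of $K_1$. Its power tends to $\Phi(\delta-z_{\alpha\rho})<\rho$. This bounds the first-round stopping probability of every audit in the statement. ∎
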